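\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cost}{\mathit{cost}}

\begin{document}

\title{Welfare vs.\ Representation under a Cap on Project Costs:
The Optimal Trade-off and the Exact Representation Cost of Proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Welfare vs.\ Representation under a Cap on Project Costs}
\institute{}
\maketitle

\begin{abstract}
In participatory budgeting (PB) with approval ballots, an outcome can be judged by its social welfare, by the number of voters it represents, and by whether it is proportional. Fairstein, Meir, Vilenchik and Gal showed that, with $N$ voters, extended justified representation (EJR) can reduce representation to a $\Theta(1/N)$ fraction of the optimum. We determine what is possible when no project costs more than a fraction $\gamma<1$ of the budget $L$.

For every such $\gamma$ we give a closed formula $f(\gamma)$ for the best representation guarantee of an EJR rule. It is piecewise linear, equals $1-\gamma$ for $\gamma\ge 1/2$, and tends to the known multi-winner value $3/4$ as $\gamma\to0$. One EJR rule attains $f(\gamma)$ together with a welfare guarantee of order $\sqrt{c_{\min}/L}$, where $c_{\min}$ is the lowest project cost. This order is optimal for fixed $\gamma$. For rules that need not be proportional we characterize all achievable pairs of guarantees through an extremal knapsack function, which we evaluate exactly for $\gamma\ge1/2$ and to within $\gamma$ in general. The results concern existence, and we do not claim that our rules run in polynomial time.
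\end{abstract}

\section{Introduction}

In participatory budgeting (PB), a city publishes a list of projects with their costs, each resident approves some of them, and a voting rule decides which ones to fund. Three criteria are commonly used to assess the rule. \emph{Social welfare} adds up, over all voters, the number of approved projects that are funded. \emph{Representation} counts the voters who get at least one approved project. \emph{Proportionality} asks that a like-minded group be served according to its share of the population, and is usually formalized as extended justified representation (EJR).

\paragraph{Running example.}
A town has 100 voters and a budget of \$1000, and accepts proposals of at most \$250. The 52 voters of the center approve 52 benches, at \$10 each. Each of four villages has 12 voters, who approve only their own village hall, at \$245. Four halls and two benches represent everyone, with a welfare of 152. Two halls and 51 benches represent 76 voters, with a welfare of 2676. Proportionality entitles the center to all 52 benches. The remaining \$480 pay for just one hall, so a proportional outcome represents at most 64 voters.

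\medskip
Fairstein et al.~\cite{FMVG} quantified such conflicts in the worst case. With $N$ voters, budget $L$, and costs between $c_{\min}=1$ and $c_{\max}$, they found that Proportional Approval Voting (PAV) secures a $\Theta(\log L/L)$ fraction of the optimal welfare and a $\Theta(1/\log L)$ fraction of the optimal representation. For EJR rules they obtained $\Theta(1/N)$ for representation, and placed welfare between $\Omega(1/(Nc_{\max}))$ and $O(1/\sqrt N)$. Accordingly, they rank PAV above the EJR rules on both criteria.

Their $O(1/N)$ bound uses a project that takes up almost the whole budget. An organizer can exclude such projects, as the town above does. This raises two questions. Given the cap, how much representation must be given up for proportionality? And which combinations of welfare and representation can be promised at all?

\subsection{Our Contribution}

Call an instance \emph{$\gamma$-capped} if $c_{\max}\le\gamma L$, where $0<\gamma<1$. We answer the first question exactly (Theorem~\ref{thm:ejr}). The best representation guarantee of an EJR rule on $\gamma$-capped instances is
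\begin{equation}\label{eq:f}
f(\gamma)=1-\max\{m\gamma\,h_m,\;h_{m+1}\},\quad\text{where }
m=\Big\lfloor\frac1\gamma\Big\rfloor,\quad
h_M=\frac{\lfloor (M+1)^2/4\rfloor}{M^2}.
\end{equation}
For instance, $f(1/2)=1/2$, $f(1/3)=5/9$, $f(1/4)=5/8$ and $f(1/10)=7/10$. The running example is therefore close to the worst case for its cap. The rule that attains $f(\gamma)$ also has a welfare guarantee of order $\sqrt{c_{\min}/L}$, which is the best possible order for an EJR rule when $\gamma$ is fixed. For every fixed $\gamma<1/2$ and all large $L/c_{\min}$, this rule has better guarantees than PAV on both criteria.

For the second question, we show that welfare $\alpha$ and representation $\beta$ can be guaranteed together if and only if $\beta\le g_\gamma(1-\alpha)$ (Theorem~\ref{thm:frontier}). Here $g_\gamma$ is the worst-case value of a knapsack problem that involves no voters. In particular, every pair with $\alpha+\beta\le1-\gamma$ is achievable. We evaluate $g_\gamma$ completely for $\gamma\ge1/2$, but do not have a closed formula for all $\gamma$. A short argument also gives the exact trade-off without a cap (Proposition~\ref{prop:nocap}). Table~\ref{tab:summary} collects the results.

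\section{Related Work}

Welfare and representation guarantees were introduced by Lackner and Skowron~\cite{LS} for multi-winner voting, where $k$ projects of equal cost are chosen. We use two of their upper bounds for comparison: the representation guarantee of PAV is at most $1/2+O(1/k)$, and the welfare guarantee of any EJR rule is at most $2/\lfloor\sqrt k\rfloor-1/k$.

In the same setting, Elkind et al.~\cite{EFI} showed that EJR is compatible with a representation guarantee of $3/4$. Brill and Peters~\cite{BP} obtained $3/4$ by completing any committee that its supporters can pay for, and combined $3/4-o(1)$ with an asymptotically optimal welfare guarantee. Baychkov~\cite{Bay} applies their approach to a variant of PAV. We take from \cite{EFI,BP} the plan of starting with an outcome paid for by voters and spending the remainder on representation. With unequal costs part of the remainder may be unusable, and our task is to find the exact effect of this. Dong et al.~\cite{DBW} obtain trade-offs of the form $\alpha+\beta\le1$ for other pairs of committee objectives by splitting the seats between them. Theorem~\ref{thm:frontier} also splits the budget, and shows that rounding causes a loss on only one side of the split.

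In PB, the closest work after \cite{FMVG} is by Baychkov, Brill and Peters~\cite{BBP}, who propose stating welfare guarantees in terms of $c_{\min}/L$ and $c_{\max}/L$. They prove that the greedily completed Method of Equal Shares gets at least a $2\sqrt{c_{\min}/L}-(c_{\min}+c_{\max})/L$ fraction of the welfare of the greedy rule. This is better than our welfare bound when costs are close to each other, and is vacuous once $c_{\max}/L\ge2\sqrt{c_{\min}/L}$. We know of no earlier representation guarantee for EJR in terms of $c_{\max}/L$.

Finally, bounds that depend only on the size of the largest item go back to Hill~\cite{Hill} in fair division; see also Li et al.~\cite{LMSZ}. Part~(b) of our Lemma~\ref{lem:knap} is the two-agent case of Hill's bound, and part~(c) uses the bag-filling technique of that literature.

\section{Preliminaries}

A PB instance $E=(A,\cost,L)$ has $N$ voters and a finite set $P$ of projects with positive costs. Voter $i$ approves the set $A(i)\subseteq P$. The lowest and highest costs are $c_{\min}$ and $c_{\max}$. A bundle $B\subseteq P$ is \emph{feasible} if its total cost satisfies $\cost(B)\le L$, and a voting rule selects feasible bundles. We use two scores:
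\begin{itemize}
\item The social welfare of $B$ is $SW(B)=\sum_i|A(i)\cap B|$.
\item The representation $RP(B)$ is the number of voters that $B$ \emph{represents}, that is, those with $A(i)\cap B\ne\emptyset$.
\end{itemize}
Clearly $SW(B)\ge RP(B)$. The maxima over feasible bundles are $SW^*$ and $RP^*$, and we assume that they are positive. In all proofs we scale costs so that $L=1$.

\subsection{Popular PB Voting Rules}

\textbf{Approval Voting (AV)} maximizes $SW$ over feasible bundles, and \textbf{Chamberlin--Courant (CC)} maximizes $RP$. Throughout, $S$ denotes an AV outcome and $Q$ a CC outcome. \textbf{PAV} maximizes $\sum_iH(|A(i)\cap B|)$, where $H(j)=1+\frac12+\dots+\frac1j$.

\subsection{Proportional Voting Rules}

\begin{definition}[EJR \cite{PPS}]
A nonempty group $U$ of voters is \emph{$T$-cohesive} if all its members approve all of $T\subseteq P$ and $\cost(T)\le L|U|/N$. A bundle $B$ satisfies EJR if, for every $T$, each $T$-cohesive group has a member $i$ with $|A(i)\cap B|\ge|T|$. An \emph{EJR rule} selects only such bundles.
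\end{definition}

Adding projects to a bundle preserves EJR.

\textbf{Rule X}, also called the Method of Equal Shares, gives each voter a balance $b_i=L/N$. An unfunded project $p$ is \emph{$\rho$-affordable} if $\sum_{i:p\in A(i)}\min\{b_i,\rho\}\ge\cost(p)$. The rule repeatedly funds a project that is $\rho$-affordable for the smallest price $\rho$, and charges each of its supporters $\min\{b_i,\rho\}$. It stops when no project is affordable at any price. Peters, Pierczy\'nski and Skowron~\cite{PPS} proved that its outcome $W$ satisfies EJR. Since only represented voters pay,
\begin{equation}\label{eq:afford}
RP(W)\ge N\cdot\cost(W)/L .
\end{equation}

\subsection{Worst-Case Guarantees}

The \emph{utilitarian ratio} of $B$ is $SW(B)/SW^*$, and its \emph{representation ratio} is $RP(B)/RP^*$. The corresponding \emph{guarantee} of a rule on a class of instances is the infimum of the ratio over its outcomes on that class. A pair $(\alpha,\beta)\in(0,1]^2$ is \emph{achievable} on a class if every instance in it has a feasible bundle with utilitarian ratio at least $\alpha$ and representation ratio at least $\beta$.

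\begin{definition}[Knapsack share]
A \emph{$\gamma$-list} is a finite set of items with weights $w_j\in(0,\gamma]$ of sum at most $1$ and values $v_j\ge0$ of sum $1$. For $y\in[0,1]$, let $g_\gamma(y)$ be the infimum, over all $\gamma$-lists, of $\max\{v(T):w(T)\le y\}$.
\end{definition}

Lists of equal items with total weight $1$ show that $g_\gamma(y)\le y$. The following observation links $g_\gamma$ to representation.

\begin{lemma}\label{lem:cover}
In a $\gamma$-capped instance, let a feasible bundle $B$ represent every voter of a set $U$, and let $y\in[0,1]$. Then some $B'\subseteq B$ of cost at most $yL$ represents at least $g_\gamma(y)|U|$ voters of $U$.
\end{lemma}
\begin{proof}
Assume $U\neq\emptyset$, and assign each voter of $U$ to one project of $B$ that she approves. With costs as weights and the assigned fractions of $U$ as values, $B$ is a $\gamma$-list. \qed
\end{proof}

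\section{Optimal Worst-case Guarantees of PB Voting Rules}\label{sec:main}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|l|}
\hline
Costs & Rule & Welfare $\alpha$ & Representation $\beta$ & Source\\
\hline
No cap & PAV & $\Theta(\log k/k)$ & $\Theta(1/\log k)$ & \cite{FMVG}\\
\cline{3-4}
 & Best rules & \multicolumn{2}{c|}{exactly the pairs with $\alpha\beta\le1/k$} & Prop.~\ref{prop:nocap}\\
\hline
Cap $\gamma$ & PAV & $O(\log k/k)$ & $\le\frac12+O(1/k)$ & Prop.~\ref{prop:pav}, \cite{LS}\\
 & Best EJR rule & $\Theta(1/\sqrt k)$ & in $[f(\gamma),f(\gamma)+2/k]$ & Thm.~\ref{thm:ejr}, \cite{LS}\\
\cline{3-4}
 & Best rules & \multicolumn{2}{c|}{exactly the pairs with $\beta\le g_\gamma(1-\alpha)$} & Thm.~\ref{thm:frontier}\\
\hline
\end{tabular}
\medskip
\caption{Guarantees for fixed $\gamma<1$ and large integers $k=L/c_{\min}$. The last row describes the pairs that are achievable for all values of $c_{\min}$ at once.}\label{tab:summary}
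\end{table}

We first treat arbitrary rules and then EJR rules. Both parts use the following bounds on the knapsack share, which are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:knap}
Let $r\ge1$ be an integer with $r\gamma\le y\le1$. Then:
\begin{itemize}
\item[(a)] $g_\gamma(y)\ge\frac{r}{r+1}\,y$;
\item[(b)] $g_\gamma(y)\ge\frac12$ if $y\ge\frac{r+1}{2r+1}$;
\item[(c)] $g_\gamma(y)\ge\frac{r}{2r+1}$ if $y\ge\frac12$;
\item[(d)] $g_\gamma(y)\ge\min\{\frac{r}{2r+2},\,3y-1\}$.
\end{itemize}
\end{lemma}

\subsection{General Voting Rules}

Without a cap, nothing is better in the worst case than choosing between the AV and CC outcomes.

\begin{proposition}\label{prop:nocap}
Let $k\ge1$ be an integer. A pair $(\alpha,\beta)$ is achievable on the instances with $L/c_{\min}\le k$ if and only if $\alpha\beta\le1/k$.
\end{proposition}
\begin{proof}
Let $\alpha\beta\le1/k$. If $RP(S)\ge\beta RP^*$, take $S$. Otherwise, since $|S|\le k$,
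\[SW^*\le k\,RP(S)<k\beta\,RP^*\le SW(Q)/\alpha,\]
and we take $Q$.

Let $\alpha\beta>1/k$, and choose positive integers $s,t$ with $1/(\alpha k)<s/t<\beta$. Take $t$ voters who approve a project of cost $1$, and let $s$ of them also approve $k$ common projects of cost $1/k$. Funding the expensive project gives welfare $t<\alpha sk\le\alpha SW^*$. Any other feasible bundle represents at most $s<\beta t=\beta RP^*$ voters. \qed
\end{proof}

A fixed cap does not improve the order of the welfare guarantee of PAV. To see this, we split the expensive project in a construction of \cite{FMVG}.

\begin{proposition}\label{prop:pav}
For every integer $k\ge\lceil1/\gamma\rceil$ there is a $\gamma$-capped instance with $L/c_{\min}=k$ on which PAV has utilitarian ratio at most $\lceil1/\gamma\rceil(\ln k+2)/k$.
\end{proposition}
\begin{proof}
Let $M=\lceil1/\gamma\rceil$ and $t=\lfloor H(k)\rfloor+1\le\ln k+2$. Each of $M$ projects of cost $1/M$ is approved by its own $t$ voters. One more voter approves $k$ projects of cost $1/k$. A bundle that misses one of the $M$ projects has PAV score at most $(M-1)t+H(k)<Mt$. So PAV funds exactly these $M$ projects and gets welfare $Mt$, while $SW^*\ge k$. \qed
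\end{proof}

Other rules do benefit from the cap.

\begin{theorem}\label{thm:frontier}
A pair $(\alpha,\beta)\in(0,1]^2$ is achievable on $\gamma$-capped instances if and only if $\beta\le g_\gamma(1-\alpha)$.
\end{theorem}

We will spend $\alpha L$ on projects of $S$ and the rest on projects of $Q$. Because projects are indivisible, the first part may fall short of $\alpha SW^*$. The next lemma, proved after the theorem, shows that the second part can make up the difference. For $X\subseteq S$ define
\[
\sigma(X)=\frac{SW(X)}{RP^*},\qquad D(X)=\alpha\sigma(S)-\sigma(X),\qquad u(X)=1-\frac{RP(Q\setminus X)}{RP^*}.
\]
Thus $D(X)$ is the welfare shortfall of $X$. The quantity $u(X)RP^*$ counts the voters represented by $Q$ but not by $Q\setminus X$, all of whom are represented by $X\cap Q$.

\begin{lemma}\label{lem:short}
Let $\alpha,\beta>0$ with $\alpha+\beta\le1$, and suppose $RP(S)<\beta RP^*$. Then some $X\subseteq S$ has $\cost(X)\le\alpha L$ and $D(X)+\beta u(X)\le\beta$.
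\end{lemma}

\begin{proof}[of Theorem~\ref{thm:frontier}]
Put $y=1-\alpha$, and suppose $\beta\le g_\gamma(y)$. Then $\alpha+\beta\le1$. If $RP(S)\ge\beta RP^*$, take $S$. Otherwise take $X$ from Lemma~\ref{lem:short}, and write $u=u(X)$. By Lemma~\ref{lem:cover}, some $Q'\subseteq Q\setminus X$ of cost at most $y$ represents at least $\beta(1-u)RP^*$ voters. None of them is counted by $u$. The bundle $B=X\cup Q'$ is feasible, and since $X$ and $Q'$ are disjoint,
\[
\frac{RP(B)}{RP^*}\ge u+\beta(1-u)\ge\beta,\qquad
\frac{SW(B)}{RP^*}\ge\sigma(X)+\beta(1-u)\ge\alpha\sigma(S).
\]

Now suppose $\beta>g_\gamma(y)$. Take a $\gamma$-list in which every set of weight at most $y$ has value below $\beta$. As the list is finite, we may perturb its values to be rational, and then find $\varepsilon>0$ such that $w(T)\le y+\varepsilon$ implies $v(T)<\beta-\varepsilon$. Choose an integer $t>1/\varepsilon$ with all $tv_j$ integral, and an integer $k>\max\{t/\varepsilon,1/\gamma\}$. Item $j$ becomes a project of cost $w_j$, approved by its own $tv_j$ voters. One more voter approves $k$ projects of cost $1/k$. Then $RP^*\ge t$ and $SW^*\ge k$.

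If a feasible bundle spends at most $y+\varepsilon$ on the items, it represents fewer than $t(\beta-\varepsilon)+1<\beta t$ voters. Otherwise its welfare is at most $t+k(\alpha-\varepsilon)<\alpha k$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:short}]
The assumption on $RP(S)$ gives $\sigma(p)<\beta$ for $p\in S$, and $u(X)<\beta$ for $X\subseteq S$. A supporter of a project in $Q\setminus X$ is not counted by $u(X)$, so it also gives
\begin{equation}\label{eq:disjoint}
u(X)+\sigma(z)<\beta\qquad\text{for every } z\in(S\cap Q)\setminus X .
\end{equation}
If $\cost(S)\le\alpha$, take $X=S$. Otherwise sort $S$ by nonincreasing $\sigma(\cdot)/\cost(\cdot)$. Let $S_0$ be the longest prefix of cost at most $\alpha$, let $p$ be the next project, and put $S_1=S_0\cup\{p\}$. Define
\[
\lambda=\frac{\sigma(p)}{\cost(p)},\qquad t=\cost(S_1)-\alpha>0,\qquad e=\sigma(S_0)-\lambda\,\cost(S_0)\ge0 .
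\]
By the sorting, every $Z\subseteq S$ has $\sigma(Z)\le\lambda\,\cost(Z)+e$. In particular $\sigma(S)\le\lambda+e$. As $\sigma(S_1)=\lambda(\alpha+t)+e$, we get
\begin{equation}\label{eq:surplus}
D(S_1)\le-\lambda t-(1-\alpha)e .
\end{equation}

\emph{Case 1: $\lambda t+e\ge u(S_0)$.} Since $\beta\le1-\alpha$, Eq.~\eqref{eq:surplus} gives $D(S_1)\le-\beta u(S_0)$. Hence $D(S_0)=D(S_1)+\sigma(p)\le\beta-\beta u(S_0)$, and $X=S_0$ works.

\emph{Case 2: $\lambda t+e<u(S_0)$.} Then $\lambda t+e<\beta$. Also
$u(S_0)\le\sigma(S_0\cap Q)\le\lambda\,\cost(S_0\cap Q)+e$,
so $\cost(S_0\cap Q)>t$. Let $Z\subseteq S_0\cap Q$ be inclusion-minimal with $\cost(Z)\ge t$, fix $z\in Z$, and put $X=S_1\setminus Z$. Then $\cost(X)\le\alpha$ and $D(X)=D(S_1)+\sigma(Z)$.

If $Z=\{z\}$, then $D(X)\le\sigma(z)$ and Eq.~\eqref{eq:disjoint} finishes the proof. Otherwise both $\{z\}$ and $Z\setminus\{z\}$ cost less than $t$, by minimality. So $\sigma(Z)\le\lambda t+\lambda\,\cost(z)+e$, and Eq.~\eqref{eq:surplus} gives $D(X)\le\lambda\,\cost(z)+\alpha e$. Since $z\in S_0$, Eq.~\eqref{eq:disjoint} gives $u(X)\le\beta-\lambda\,\cost(z)$. Therefore
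\[
D(X)+\beta u(X)\le(1-\beta)\lambda\,\cost(z)+\alpha e+\beta^2\le(1-\beta)(\lambda t+e)+\beta^2\le\beta,
\]
as required. \qed
\end{proof}

\begin{corollary}\label{cor:explicit}
The following hold on $\gamma$-capped instances, for $\alpha,\beta\in(0,1]$.
\begin{itemize}
\item[(i)] Every pair with $\alpha+\beta\le1-\gamma$ is achievable. When $1/\gamma$ is an integer, $1-\gamma$ cannot be replaced by a larger number.
\item[(ii)] For $\gamma\ge\frac12$, a pair is achievable if and only if $\alpha\le1-\gamma$ and, in addition, either $\beta\le\frac13$, or $\alpha\le\frac13$ and $\beta\le\frac12$.
\item[(iii)] For $\gamma\le\frac12$ and $\alpha=\frac12$, the largest achievable $\beta$ is $\frac{r}{2r+1}$, where $r=\lfloor\frac1{2\gamma}\rfloor$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $y=1-\alpha<1$. All upper bounds below use items of equal value.

(i) Lemma~\ref{lem:knap}(a) with $r=\lfloor y/\gamma\rfloor$ gives $g_\gamma(y)\ge y-\frac{y}{r+1}>y-\gamma$. A list of $1/\gamma$ items of weight $\gamma$ gives $g_\gamma(y)\le1-\gamma$ however small $\alpha$ is.

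(ii) The lower bounds are Lemma~\ref{lem:knap}(b,c) with $r=1$. For the upper bounds use one item of weight $\gamma$, two of weight $\frac12$, or three of weight $\frac13$.

(iii) The lower bound is Lemma~\ref{lem:knap}(c). Among $2r+1$ items of weight $\min\{\gamma,\frac1{2r+1}\}$, any $r+1$ weigh more than $\frac12$. \qed
\end{proof}

\subsection{EJR Voting Rule Guarantees}

Recall $m$, $h_M$ and $f$ from Eq.~\eqref{eq:f}. We have $h_M=\max_a(a+1)(M-a)/M^2$, where $a$ ranges over the integers, and the maximum is attained with $0\le a<M$. The sequence $h_1,h_2,\ldots=1,\frac12,\frac49,\frac38,\frac9{25},\ldots$ decreases to $\frac14$. Hence $f(\gamma)=1-\gamma$ for $\gamma\ge\frac12$, and $\frac12<f(\gamma)<\frac34$ for $\gamma<\frac12$.

\begin{theorem}\label{thm:ejr}
Let $0<\gamma<1$.
\begin{enumerate}
\item There is a constant $\kappa_\gamma>0$ such that every $\gamma$-capped instance has a feasible EJR bundle $B$ with
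\[RP(B)\ge f(\gamma)\,RP^*\qquad\text{and}\qquad SW(B)\ge\kappa_\gamma\sqrt{c_{\min}/L}\;SW^* .\]
For $\gamma\le15/32$ one can take $\kappa_\gamma=1/240$.
\item For every integer $k\ge m+2$ there is a $\gamma$-capped instance with $L/c_{\min}=k$ in which every feasible EJR bundle has representation ratio at most $f(\gamma)+2/k$.
\end{enumerate}
In particular, the best representation guarantee of an EJR rule on $\gamma$-capped instances is exactly $f(\gamma)$.
\end{theorem}

We need two lemmas, whose proofs follow that of the theorem. The first is the main step. Although we do not know $g_\gamma$ everywhere, we can bound the expression that matters without any loss.

\begin{lemma}\label{lem:loss}
For every $y\in[0,1]$ we have $y\,(1-g_\gamma(y))\le1-f(\gamma)$.
\end{lemma}

The second adapts an argument of Brill and Peters~\cite{BP} to unequal costs; see also~\cite{BBP}.

\begin{lemma}\label{lem:rx}
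Let $0<\tau\le1$. If the outcome $W$ of Rule~X costs at least $\tau L$, then $SW(W)\ge\frac\tau5\sqrt{c_{\min}/L}\;SW^*$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:ejr}]
\emph{Part 1.} Write $f=f(\gamma)$. Let $y_0=\max\{\frac{15}{16},2\gamma\}$ if $\gamma<\frac12$, and $y_0=\max\{\frac{15}{16},\gamma\}$ otherwise. Then $y_0<1$, and we claim that $g_\gamma(y_0)\ge f$. For $\gamma\ge\frac12$ this is Lemma~\ref{lem:knap}(b) with $r=1$. For $\gamma$ in $(\frac14,\frac12)$, $(\frac15,\frac14]$ and $(0,\frac15]$, apply Lemma~\ref{lem:knap}(a) with $r=2,3,4$ respectively. It gives the lower bounds $\frac58,\frac{45}{64},\frac34$, while $f\le1-h_{m+1}$ is at most $\frac58,\frac{16}{25},\frac34$.

Put $\tau=(1-y_0)/3$ and $\kappa_\gamma=\tau\min\{\frac15,\frac f2\}$. For $\gamma\le15/32$ this gives $\tau=1/48$ and $\kappa_\gamma=1/240$. Let $W$ be the outcome of Rule~X. Our bundle will contain $W$, and so it will satisfy EJR.

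\emph{Case 1: $\cost(W)\ge\tau$.} By Lemma~\ref{lem:rx}, $W$ already has enough welfare. Let $y=1-RP(W)/RP^*$. By Eq.~\eqref{eq:afford} and $RP^*\le N$, the unspent budget is at least $y$. At least $yRP^*$ voters are represented by $Q$ and not by $W$. By Lemma~\ref{lem:cover}, some $Q'\subseteq Q$ of cost at most $y$ represents at least $g_\gamma(y)\,yRP^*$ of them. So $B=W\cup Q'$ is feasible, and by Lemma~\ref{lem:loss},
\[RP(B)/RP^*\ge1-y+y\,g_\gamma(y)\ge f.\]

\emph{Case 2: $\cost(W)<\tau$.} By Lemma~\ref{lem:cover}, some $Q'\subseteq Q$ of cost at most $y_0$ has $RP(Q')\ge fRP^*$. Let $C$ consist of the projects of $S$ that cost at most $\tau$. Lemma~\ref{lem:knap}(a) gives $g_\tau(2\tau)\ge\tau$, so some $C'\subseteq C$ of cost at most $2\tau$ has $SW(C')\ge\tau SW(C)$. The bundle $B=W\cup Q'\cup C'$ costs at most $y_0+3\tau=1$ and has the required representation. There are fewer than $1/\tau$ projects in $S\setminus C$, each approved by at most $RP^*\le SW(B)/f$ voters. Hence
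\[SW^*\le\frac{SW(B)}{\tau}+\frac{SW(B)}{f\tau}\le\frac{2\,SW(B)}{f\tau}\le\frac{SW(B)}{\kappa_\gamma}.\]

\emph{Part 2.} Choose $M\in\{m,m+1\}$ so that $s=\min\{\gamma,1/M\}$ satisfies $sMh_M=1-f$. Choose $0\le a<M$ with $h_M=(a+1)(M-a)/M^2$. Let $s'=s(1-1/k)$, which is at least $1/k$ because $s\ge\frac1{m+1}$ and $k\ge m+2$. Let $y$ be the largest multiple of $1/k$ strictly below $(a+1)s'$. Then $0\le y<1$ and $y\ge(a+1)s-2/k$.

Take $N=kM$ voters. A party of $(1-y)N$ voters approves $(1-y)k$ common projects of cost $1/k$. The other voters form $M$ groups of size $yk$, and each group approves one project of its own, of cost $s'$. These $M$ projects and one party project fit in the budget, so $RP^*=N$. The party is cohesive for the set of all its projects, so EJR requires funding all of them. The remaining budget $y$ pays for at most $a$ other projects. The representation ratio is thus at most
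\[1-y\,\frac{M-a}{M}\le1-sMh_M+\frac2k=f+\frac2k,\]
as claimed. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:loss}]
Write $\ell=y(1-g_\gamma(y))$. We must show that $\ell\le m\gamma h_m$ or $\ell\le h_{m+1}$. Let $r=\lfloor y/\gamma\rfloor\le m$, so that $y<(r+1)\gamma\le\frac{r+1}m$. First observe that
\begin{equation}\label{eq:enough}
g_\gamma(y)\ge\frac rm\quad\Longrightarrow\quad \ell\le\gamma\,\frac{(r+1)(m-r)}{m}\le m\gamma h_m .
\end{equation}
This settles $r=0$. For $r\ge1$, Lemma~\ref{lem:knap}(a) gives $\ell\le\psi(y)$, where $\psi(x)=x\,(1-\frac{r}{r+1}x)$. The function $\psi$ increases up to $x=\frac{r+1}{2r}$, where it takes its maximum $\frac{r+1}{4r}$. We also use the bound
\[h_{m+1}\ge\frac{(m+2)^2-1}{4(m+1)^2}=\frac{m+3}{4(m+1)}.\]

\emph{Case 1: $m\le2r-1$.} Then $\ell\le\frac{r+1}{4r}\le\frac{m+3}{4(m+1)}\le h_{m+1}$.

\emph{Case 2: $m\ge2r+3$.} Then
\[
\ell\le\psi\Big(\frac{r+1}m\Big)=\frac{(m+1)^2-(m-2r-1)^2}{4m^2}\le\frac{(m-1)(m+3)}{4m^2}\le h_{m+1}.
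\]

\emph{Case 3: $2r\le m\le2r+2$ and $y\le\frac{r+1}{m+1}$.} Then
\[\ell\le\psi\Big(\frac{r+1}{m+1}\Big)=\frac{(r+1)(m+1-r)}{(m+1)^2}\le h_{m+1}.\]

\emph{Case 4: $2r\le m\le2r+2$ and $y>\frac{r+1}{m+1}$.} For $m=2r$ and $m=2r+1$, parts (b) and (c) of Lemma~\ref{lem:knap} respectively give $g_\gamma(y)\ge r/m$, so Eq.~\eqref{eq:enough} applies. For $m=2r+2$, part (d) shows that either Eq.~\eqref{eq:enough} applies or $\ell\le y(2-3y)$. The last expression decreases for $y\ge\frac13$, and $y>\frac{r+1}{2r+3}>\frac13$. Hence
\[\ell\le\frac{(r+1)(r+3)}{(2r+3)^2}<\frac{(r+2)^2}{(2r+3)^2}=h_{m+1},\]
which completes the proof. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:rx}]
We may assume $W\ne P$. Let $n_p$ be the number of supporters of $p$. Choose $p\notin W$ maximizing $n_p/\cost(p)$, and write this maximum as $\lambda N$. Then $SW^*\le SW(W)+\lambda N$, so it suffices to prove
\begin{equation}\label{eq:rx}
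SW(W)\ge\tfrac{\tau}{4}\sqrt{c_{\min}}\;\lambda N .
\end{equation}
By Eq.~\eqref{eq:afford} we have $SW(W)\ge\tau N$, which gives Eq.~\eqref{eq:rx} when $\lambda\le4$.

Let $\lambda>4$ and $\rho=2\,\cost(p)/n_p=2/(\lambda N)$. Consider the first moment at which no unfunded project is $\rho$-affordable. As $p$ is unfunded, more than $n_p/2$ of its supporters then have a balance below $\rho$. Every payment so far was at most $\rho$. So each of these voters has paid for more than $(1/N-\rho)/\rho=\lambda/2-1>\lambda/4$ approved projects. Thus $SW(W)\ge n_p\lambda/8\ge\lambda^2Nc_{\min}/8$. The geometric mean of this bound and $\tau N$ is $\lambda N\sqrt{\tau c_{\min}/8}$, which implies Eq.~\eqref{eq:rx}. \qed
\end{proof}

Three consequences of these results can be read from Table~\ref{tab:summary}.
\begin{itemize}
\item For fixed $\gamma$, there is no conflict between the two guarantees within the EJR family, apart from a constant factor in welfare. Multi-winner instances with $k\ge1/\gamma$ are $\gamma$-capped, so by \cite{LS} no EJR rule improves on the order $1/\sqrt k$.
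\item For fixed $\gamma<1/2$ and large $k$, the rule of Theorem~\ref{thm:ejr} has strictly better guarantees than PAV on both criteria. This is a statement about one EJR rule, and not about all of them.
\item The function $f$ alternates between sloped and flat pieces. For example, it equals $5/9$ on the whole interval $[1/3,4/9]$, so lowering the cap within this range does not improve the worst case.
\end{itemize}

\section{Conclusions and Future Work}

For every cap $\gamma<1$ we found the exact representation cost of EJR, and showed that it is compatible with a welfare guarantee of optimal order. We also identified the trade-off for arbitrary rules with the knapsack share $g_\gamma$.

Three questions remain. First, we conjecture that lists of equal items always attain $g_\gamma(y)$, which would turn Theorem~\ref{thm:frontier} into a closed formula for all $\gamma$. Second, we did not optimize $\kappa_\gamma$, and its best value subject to representation $f(\gamma)$ is open. Third, our rules start from optimal AV and CC bundles, and it is natural to ask which guarantees can be reached in polynomial time.

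\appendix
\section{Proof Details from Section~\ref{sec:main}}\label{app}

We prove Lemma~\ref{lem:knap}. Fix a $\gamma$-list. Since $r\gamma\le y$, any $r$ items weigh at most $y$.

\paragraph{Part (a).}
Multiply all weights and values by $(r+1)/y$. Each weight is now at most $1+1/r$, and we need a set of weight at most $r+1$ and value at least $r$. Let $Y$ be inclusion-minimal among the sets with $v(Y)\ge\max\{r,w(Y)\}$; the whole list is such a set. If $w(Y)\le r+1$ we are done, so assume $v(Y)\ge w(Y)>r+1$.

Choose $p\in Y$ with $v_p<w_p$ if there is one, and any $p\in Y$ otherwise. In both cases $v(Y\setminus\{p\})\ge w(Y\setminus\{p\})$. By minimality, both of these numbers are below $r$. Consequently
\[v_p>1\qquad\text{and}\qquad w(Y)<r+1+1/r .\]
Let $G=\{j\in Y:v_j\ge1\}$, which contains $p$. If $|G|\ge r$, any $r$ items of $G$ will do. Otherwise $d=r-|G|\ge1$ and $r\ge2$. The set $Z=Y\setminus G$ satisfies
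\[
v(Z)<r-(|G|-1)=d+1,\qquad w(Z)>r+1-|G|\,\frac{r+1}r=d\,\frac{r+1}{r}.
\]
Start from the partition of $Z$ into single items, and merge two groups as long as their joint value is at most $1$. In the end every group has value at most $1$, and any two groups together have value above $1$. If there are $n\ge2$ groups, then $n/2<v(Z)<d+1$. So in any case there are at most $2d+1\le3d$ groups, and one of them weighs more than $\frac{r+1}{3r}\ge\frac1r$. Removing it from $Y$ leaves weight below $r+1$ and value above $r$.

\paragraph{Part (b).}
At most $2r$ items weigh more than $\frac1{2r+1}$. Divide them into two sets of at most $r$ items, each of which weighs at most $y$. Add the other items one at a time, always to the lighter set. After receiving item $j$, that set weighs at most $\frac{1-w_j}2+w_j\le\frac{r+1}{2r+1}\le y$. The two sets finally partition the list, so one of them has value at least $\frac12$.

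\paragraph{A splitting step for parts (c) and (d).}
Let $\beta>0$ be the value that we want to reach, and let $G=\{j:v_j\ge\beta/r\}$. If $|G|\ge r$, any $r$ items of $G$ will do. If $|G|<r$ and $v(G)\ge\beta$, then $G$ will do. So we may assume $v(G)<\beta$. Then:
\begin{quote}
$(*)$ Every set $Y\supseteq G$ with $v(Y)\ge2\beta+\beta/r$ can be split into two sets of value at least $\beta$ each.
\end{quote}
Indeed, add items of $Y\setminus G$ to $G$ until the value reaches $\beta$. The value is then below $\beta+\beta/r$, so the rest of $Y$ has value above $\beta$.

\paragraph{Part (c).}
For $\beta=\frac r{2r+1}$ we have $2\beta+\beta/r=1$, so $(*)$ applies to the whole list. The lighter of the two sets weighs at most $\frac12\le y$.

\paragraph{Part (d).}
Let $\beta=\min\{\frac r{2r+2},3y-1\}$, which we may assume to be positive. For $j\notin G$, the items other than $j$ have value above $1-\beta/r\ge2\beta+\beta/r$, so $(*)$ applies to them. If $w_j\ge1-2y$, the lighter of the two sets weighs at most $y$ and we are done. Hence we may assume
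\[w_j<1-2y\le y-\beta\qquad\text{for all }j\notin G .\]
List the items outside $G$ so that those with $v_j\ge w_j$ come first. Insert $G$ as a single block, at the very beginning if $v(G)\ge w(G)$ and at the very end otherwise. Along this order, the running sum of value minus weight first rises from $0$ and then falls to a nonnegative total. So every prefix has value at least its weight.

Let $T$ be the shortest prefix with value at least $\beta$. Its last entry is not the block $G$, because $v(G)<\beta$ and the items outside $G$ have value above $1-\beta\ge\beta$. So its last entry is an item $j\notin G$, and
\[w(T)\le v(T\setminus\{j\})+w_j<\beta+(y-\beta)=y .\]
This completes the proof of Lemma~\ref{lem:knap}. \qed

\end{document}
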